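\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\cP{{\mathcal{P}}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newenvironment{definition}{\medskip\noindent{\it Definition. }}{ $\triangleleft$\medskip}
\newenvironment{proof}{\medskip\noindent{\it Proof.}}{ $\square$\medskip}
\newenvironment{remark}{\medskip\noindent{\it Remark. }}{ $\triangleleft$\medskip}

\begin{document}

\title{Adaptive Practical Stabilization of Nonlinear Systems by a Controller with Three States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hysteresis automaton with three states, three control values and no clock, driven by one smooth function of the full state, is shown to semi-globally practically stabilize a compact family of nonlinear systems as soon as each member is asymptotically controllable. We assume that the scalar input enters one state equation with a gain of known sign, that this state acts on the others in a nondegenerate way, and that the unknown constant parameter enters analytically. No common Lyapunov function or minimum-phase property is needed. The settling time is uniform if the parameter enters polynomially and the plants have a common overshoot bound. The proof rests on a backstepping lemma which stores an arbitrary finite automaton in the low-order digits of the actuated state. If the dependence on the parameter is only $C^\infty$, every causal controller may fail.
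\end{abstract}

\section{Introduction}

Control with limited information asks how little a feedback loop can be given and still work \cite{nair}. Most results count the values which travel around the loop. Here we count the states of the controller as well. We do so for plants with an unknown parameter, for which one expects the controller to need room to record what it has learned.

In \cite{depersis}, De Persis adapted the backstepping lemma of \cite{teel.praly} to a {\em ternary controller}, that is, a hysteresis automaton whose three states are the control values. He proved semi-global practical stability when the unactuated part of the plant is already stable, with one Lyapunov function for all the values of the parameter. In that situation there is nothing to learn. Outside it, the known controllers are much larger. A single known asymptotically controllable system can be stabilized by sampled feedback \cite{clss}, or by hybrid feedback with a logic that depends on the system \cite{pgt}. One bit of logic is enough for a known, fully actuated system on a compact manifold \cite{montgomery}. For families of plants, one switches among candidate controllers on the basis of monitoring signals \cite{fu.barmish}, \cite{hlm}, uses time-varying feedback \cite{homockqai}, or runs an identifier \cite{kk}, \cite{kkk}. See also \cite{shakouri} on the need for dynamic feedback in discrete time.

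In this paper we prove that the three states of \cite{depersis} are enough for adaptation too. We consider plants in which a scalar input drives one state $\zeta$ with a gain of known sign, and $\zeta$ drives the remaining states $x$ in a nondegenerate way. The unknown constant parameter ranges over a compact set and enters analytically. Theorem \ref{t.main} states that, {\em if each plant can be steered to the origin by someone who knows the parameter, then one ternary controller brings all of them from a given bounded set into a given neighborhood of the origin, where they eventually remain}. The plants may be non-minimum phase, and the direction in which $\zeta$ acts on $x$ may be unknown. Finite families are a special case. We know of no earlier result in this generality in which a time-invariant controller has a number of states independent of the family. We also show that analyticity cannot be weakened to smoothness, whatever the controller.

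The mechanism is the following. The leading digits of $\zeta$ serve as a virtual control, and its trailing digits serve as memory. To rewrite the memory, $\zeta$ must travel across values which encode other contents without being mistaken for them. The hysteresis gap makes this possible, since an input inside the gap neither stops a pulse in progress nor starts a new one.

There is a price with respect to \cite{depersis}. The automaton reads a function $h$ of the full state, and a constant bias is added to its output. The function $h$ oscillates rapidly, so the admissible error on the state is positive but very small. Moreover, a solution which starts near the origin may make a bounded excursion before it settles. The result is an existence theorem, and we do not propose it as a practical design.

Some of the ideas have precedents. Information is written in the motion of the plant in \cite{sahai.mitter}. Cycling through finitely many candidates is as in \cite{fu.barmish}. That a linearly entering parameter needs only finitely many exact corrections is exploited in \cite{kk}, \cite{kkk}, and finiteness properties of analytic sets are used for identification in \cite{sontag}.

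Section \ref{s.prel} states the problem. In Section \ref{s.reset} the ternary controller is made to reset $\zeta$ according to an arbitrary table, and Section \ref{s.back} deduces the backstepping lemma. Section \ref{s.prog} reduces adaptive strategies to finite programs. The main result is proven in Section \ref{s.main} and applied in Section \ref{s.appl}.

\section{Preliminaries}\label{s.prel}

We deal with systems of the form
\be\label{plant}
\begin{array}{rcl}
\dot x&=&F(x,\zeta,\mu)\\
\dot\zeta&=&q(x,\zeta,\mu)+b(x,\zeta,\mu)u\;,
\end{array}
\ee
where $x\in\R^d$, $d\ge1$, $\zeta,u\in\R$, and the unknown constant $\mu$ belongs to a compact set $\cP\subset\R^p$. Throughout the paper $F,q,b$ are continuous, and locally Lipschitz in $(x,\zeta)$ uniformly in $\mu$. We always assume $b>0$ and the nondegeneracy condition
\be\label{nondeg}
\mbox{for no $(x,\mu)$ does $F(x,\cdot,\mu)$ vanish on a nontrivial interval.}
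\ee
The closed ball of radius $r$ about the origin of $\R^d$ is $B_r$. If $K=B_r$, we write $K^+=B_{r+1}$.

\begin{definition}
The plant $\mu$ is {\em asymptotically controllable} if there is a class $\mathcal K_\infty$ function $\beta_\mu$ such that, for each $x_0$, some measurable $v(\cdot)$ makes the solution of $\dot x=F(x,v,\mu)$, $x(0)=x_0$, tend to zero with $|x(t)|,|v(t)|\le\beta_\mu(|x_0|)$. We call $\beta_\mu$ an {\em overshoot bound}.
\end{definition}

This holds if (\ref{plant}) is globally asymptotically controllable in the usual sense: take $v=\zeta$ along a solution from $(x_0,0)$. It is therefore necessary for global asymptotic stabilization, even when $\mu$ is known.

Regarding $\zeta$ as an input $v$ and changing time by $ds=b\,dt$, we obtain the {\em reduced system}
\be\label{red}
x'=\Phi(x,v,\mu)\;,\qquad \Phi=F/b\;.
\ee
Suppose the plant $\mu$ is asymptotically controllable, and let $x_0$ and $r>0$ be given. By truncating the input and approximating it in $L^1$, we find an input for (\ref{red}) with finitely many constant pieces which steers $x_0$ into $\{|x|<r\}$ with $|x|,|v|<\beta_\mu(|x_0|)+r$. We call it a {\em plan} for $(x_0,\mu,r)$.

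The {\em ternary controller} is specified by a smooth function $h(x,\zeta)$, a bias $u_0$ and a gain $k>0$. Its only state is $m\in\{-1,0,1\}$, and
\be\label{relay}
u=u_0+km\;,\qquad
\begin{array}{ll}
0\to-1 \mbox{ when } h\ge1\;,& -1\to0 \mbox{ when } h\le 1/2\;,\\
0\to1 \mbox{ when } h\le-1\;,& 1\to0 \mbox{ when } h\ge-1/2\;.
\end{array}
\ee
The choice $u_0=0$, $h=\zeta/\eta$ gives the controller of \cite{depersis}. We allow an error of size $1/8$ in the measurement of $h$. Accordingly, a {\em solution} is any maximal trajectory of (\ref{plant}) with $u=u_0+km$ and $m$ piecewise constant such that, for $e=\pm1$,
\be\label{rules}
\begin{array}{l}
|h|\le 9/8 \mbox{ while } m=0\;,\qquad eh\ge 3/8 \mbox{ while } m=-e\;,\\[1mm]
0\to-e \mbox{ only if } eh\ge 7/8\;,\qquad -e\to0 \mbox{ only if } eh\le 5/8\;,
\end{array}
\ee
and no other switching occurs. Any $m(0)$ compatible with the first line is admitted. Since $h$ varies by at least $1/4$ between two switchings, bounded solutions have a positive dwell time and are defined for all $t\ge0$.

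\begin{definition}
The family (\ref{plant}) is {\em semi-globally practically stabilizable by ternary control} if for any $R,\varepsilon>0$ there exist $h,u_0,k^\ast,R',T$ with the following property. For $k\ge k^\ast$ and $\mu\in\cP$, each solution with $|x(0)|,|\zeta(0)|\le R$ is bounded by $R'$, spends a total time of at most $T$ outside
\[
\Omega_\varepsilon=\{(x,\zeta):\ |x|\le\varepsilon,\ |\zeta|\le\varepsilon\}\;,
\]
and remains in $\Omega_\varepsilon$ from some time on. The {\em settling time is uniform} if these solutions are in $\Omega_\varepsilon$ for all $t\ge T$.
\end{definition}

\section{Resets by ternary control}\label{s.reset}

We want the controller to carry out a finite list of instructions, each of which moves $\zeta$ from one value to another. Since the controller cannot remember which instruction it is executing, different instructions will be attached to disjoint sets of values of $x$. The first lemma is used to make $x$ visit these sets, whatever the direction of its motion.

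\begin{lemma}\label{l.osc}
Let $\ell,L>0$. There is a smooth $\rho:\R^d\to\R$ with the following property. If a path has length at most $L$ and one of its coordinates sweeps an interval of length $\ell$, then $\rho$ sweeps an interval of length at least $1$ along the path.
\end{lemma}

\begin{proof}
Let $\rho(x)=\sum_{i=1}^d a_i\sin(\omega_ix_i)$ with $a_i=5^{d-i}$. Choose $\omega_1,\ldots,\omega_d$ in this order, so large that $n_i=\lfloor\omega_i\ell/\pi\rfloor-1$ is positive and
\[
\frac{L}{n_i}\sum_{j<i}a_j\omega_j\le\frac{a_i}{2}\;.
\]
If $x_i$ sweeps an interval of length $\ell$, the path has $n_i$ non-overlapping pieces on each of which $\sin(\omega_ix_i)$ passes from one extreme value to the other. One of these pieces has length at most $L/n_i$. Between its endpoints the $i$-th term of $\rho$ changes by $2a_i$. The earlier terms change by at most $a_i/2$ in total, and the later ones by at most $2\sum_{j>i}a_j\le a_i/2$. Hence $\rho$ changes by at least $a_i\ge1$.
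\end{proof}

Fix a ball $K$ and $S>0$, and set
\[
D=K^+\times[-S-2,S+2]\times\cP\;,\qquad \bar F=\max_D|F|\;.
\]
Let $u_0$ and $\Delta$ satisfy
\be\label{u0}
q+bu_0\ge1 \mbox{ on } D\;,\qquad 0<\Delta\le \frac1{4+4\bar F}\;,
\ee
so that $\zeta$ increases while $m=0$. The {\em levels} are the points of $\Sigma=2\Delta\Z\cap[-S-1,S+1]$, and a {\em reset table} is any map $\Gamma:\Sigma\times\R^d\to\Sigma$. Given $\nu>0$, we say that a solution {\em lands on} $\sigma\in\Sigma$ at time $t$ if $m$ switches to $0$ at $t$ and $|\zeta(t)-\sigma|\le\nu$.

\begin{lemma}\label{l.reset}
For any reset table $\Gamma$ and any $\nu\in(0,\Delta/4)$ there exist a smooth compactly supported $h$ and a number $k^\ast$ such that, for $k\ge k^\ast$ and $\mu\in\cP$, every solution has the following properties.
\begin{enumerate}
\item[(a)] If $x(0)\in K$ and $|\zeta(0)|\le S$, it lands on a value of $\Gamma$ within time $4\Delta$.
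\item[(b)] If it lands on $\sigma$ at time $t$ and $x(t)\in K$, its next two switchings occur at times $t'<t''\le t+4\Delta$ with
\[
|\zeta(t')-\sigma-\Delta|\le\nu\;,\qquad t''-t'\le\nu\;.
\]
On $[t',t'']$ the function $\zeta$ is monotone, and at $t''$ the solution lands on $\Gamma(\sigma,y)$ for some $y$ with $|y-x(t'')|\le\nu$.
\end{enumerate}
In both cases $(x,\zeta,\mu)$ remains in $D$ in the meantime.
\end{lemma}

\begin{proof}
{\em Choice of the sets.} Let $I_\sigma=[\sigma+\Delta-\nu/2,\sigma+\Delta+\nu/2]$ and $\bar c=\max_D(q+bu_0)$. Take $\tau>0$ with $\bar c\tau<\nu$ and $\bar F\tau\le\nu/4$. Consider the arcs $(x(\cdot),\zeta(\cdot),\mu)$ in $D$, defined on $[0,\tau]$, with $\dot x=F(x,\zeta,\mu)$ and $1\le\dot\zeta\le\bar c$. They form a compact set by the Arzel\`a--Ascoli theorem, and by (\ref{nondeg}) $x$ is constant on none of them. Hence there is $\ell>0$ such that on each of them some coordinate of $x$ sweeps an interval of length $\ell$. Let $\rho$ be given by Lemma \ref{l.osc} with this $\ell$ and $L=\nu$.

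Let $Y$ be a finite $\nu/4$-dense subset of $K^+$. Number the pairs $(\sigma,y)\in\Sigma\times Y$ as $(\sigma_a,y_a)$, $a=1,\ldots,n$, and define
\[
Z_a=\{x:\ |x-y_a|\le\nu/2,\ \rho(x)\in a/n+\Z\}\;.
\]
These sets are compact and pairwise disjoint. We claim that
\be\label{hit}
\begin{array}{l}
\mbox{if $\zeta$ crosses $I_\sigma$ with $u=u_0$ and $x\in K^+$, then}\\
\mbox{$(x,\zeta)$ meets $Z_a\times I_\sigma$ for some $a$ with $\sigma_a=\sigma$.}
\end{array}
\ee
Indeed, when $\zeta$ enters $I_\sigma$, pick $y\in Y$ within $\nu/4$ of $x$, and let $a$ be the index of $(\sigma,y)$. For the next $\tau$ units of time $\zeta\in I_\sigma$ and $|x-y|\le\nu/2$. Meanwhile $\rho(x)$ sweeps an interval of length $1$, and so it meets $a/n+\Z$.

{\em Definition of $h$.} Discard the indices with $Z_a$ empty. Let $\lambda\in(0,\nu/4)$ be such that the remaining sets are more than $4\lambda$ apart. Put $\Gamma_a=\Gamma(\sigma_a,y_a)$ and $e_a={\rm sgn}(\sigma_a+\Delta-\Gamma_a)$. Let $C_a$ be the smallest interval containing $\Gamma_a$ and $[\sigma_a+\Delta-\nu,\sigma_a+\Delta+\nu]$. Since $|\sigma_a+\Delta-\Gamma_a|\ge\Delta$, the point $\Gamma_a$ is an endpoint of $C_a$. Choose smooth functions with values in $[0,1]$ as follows:
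\begin{itemize}
\item $\chi_a(x)$ is $1$ within distance $\lambda$ of $Z_a$, and $0$ at distance $\ge2\lambda$;
\item $\psi_a(\zeta)$ is $1$ on $C_a$, and $0$ at distance $\ge\nu$ from $C_a$;
\item $\tilde\chi_a(x)$ is $1$ on $Z_a$, and $0$ at distance $\ge\lambda/2$;
\item $\tilde\psi_a(\zeta)$ is $1$ on $I_{\sigma_a}$, and $0$ for $|\zeta-\sigma_a-\Delta|\ge\nu$.
\end{itemize}
Set
\be\label{h}
h(x,\zeta)=\frac34\sum_a e_a\left[\chi_a(x)\psi_a(\zeta)+\tilde\chi_a(x)\tilde\psi_a(\zeta)\right]\;.
\ee
At each $x$ at most one index contributes. Take $k^\ast$ so large that, for $k\ge k^\ast$ and $m=\pm1$, the velocity $\dot\zeta$ has the sign of $m$ on $D$, and covers a distance $2S+4$ in a time less than $\min\{\nu,\lambda/(2\bar F+2)\}$.

{\em Pulses.} The motions considered below last less than $4\Delta$ and keep $|\zeta|<S+2$. By (\ref{u0}), $x$ then stays in $K^+$, so the bounds on $D$ apply.

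Suppose $m$ leaves $0$. Then $|h|\ge7/8>3/4$, so $\tilde\chi_a\tilde\psi_a>0$ for some $a$. Thus $x$ is within $\lambda/2$ of $Z_a$, $|\zeta-\sigma_a-\Delta|\le\nu$, and the new value is $m=-e_a$. Now $\zeta$ moves towards $\Gamma_a$, so fast that $x$ stays within $\lambda$ of $Z_a$, where $\chi_a=1$. Until $\zeta$ reaches $\Gamma_a$ we have $e_ah\ge3/4$, and (\ref{rules}) forbids a switching. At distance $\nu$ beyond $\Gamma_a$ we would have $h=0$, which (\ref{rules}) excludes for $m\ne0$. Hence the solution lands on $\Gamma_a$ within time $\nu$, and at that moment $|x-y_a|\le\nu/2+\lambda\le\nu$.

{\em Proof of (b).} On $Z_a\times I_{\sigma_a}$ we have $|h|=3/2$. By (\ref{hit}) and (\ref{rules}), $\zeta$ cannot cross any $I_\sigma$ with $m=0$. After a landing on $\sigma$, therefore, a pulse starts within time $\Delta+2\nu$, at a point with $\sigma-\nu\le\zeta\le\sigma+\Delta+\nu/2$. This forces $\sigma_a=\sigma$, and (b) follows with $y=y_a$.

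{\em Proof of (a).} We have $\min\Sigma\le\zeta(0)\le\max\Sigma$. Moreover, $h<0$ implies $\zeta\le\max\Sigma+\nu$, and $h>0$ implies $\zeta\ge\min\Sigma-\nu$. So, whatever $m(0)$ is, within time $\nu$ we have $m=0$ and $\min\Sigma-\nu\le\zeta\le\max\Sigma+\nu$. A further increase of $\zeta$ by $2\Delta+\nu$ would cross some $I_\sigma$. Hence a pulse starts before that, and it ends with a landing.
\end{proof}

\begin{remark}
The first term in the bracket of (\ref{h}) is a corridor on which $|h|=3/4$. A pulse runs through it to the end, while a solution with $m=0$ crosses it undisturbed. This is why $\Gamma$ can be an arbitrary map, with no monotonicity in $\sigma$.
\end{remark}

\section{A backstepping lemma for automata}\label{s.back}

An {\em automaton} for the reduced system consists of a finite set $J$, an output map $v:J\to\R$ and a transition map $N:J\times\R^d\to J$. It is meant to apply $v(j)$ during a period $\theta$, take a reading $y$ of $x$, and pass to the state $N(j,y)$.

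Lemma \ref{l.reset} suggests coding $j$ by a level close to $v(j)$. The period is harder to reproduce. The number of resets in a period is of order $\theta u_0/\Delta$, and there are not enough levels near $v(j)$ to count them. Instead, we measure the speed of $x$, with a number of states independent of $\Delta$, and end the period when $x$ has covered the corresponding distance.

\begin{proposition}\label{p.back}
Let $K$ be a ball, $S>0$ and $\delta\in(0,1)$. There is $\theta^\ast>0$ such that, for any $\theta\in(0,\theta^\ast]$ and any automaton with $|v(j)|\le S$ for all $j$, there exist $h,u_0,k^\ast,T_1$ with the following property. Let $k\ge k^\ast$, $\mu\in\cP$, and consider a solution with $x(0)\in K$, $|\zeta(0)|\le S$. There are times $0=t_0<t_1<\ldots$ and states $j_1,j_2,\ldots\in J$ such that, as long as the points $x_i=x(t_i)$ belong to $K$, the time $t_{i+1}$ exists and:
\begin{enumerate}
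\item[(i)] $t_{i+1}-t_i\le T_1$, and $|x(t)-x_i|\le\delta$, $|\zeta(t)|\le S+2$ on $[t_i,t_{i+1}]$;
\item[(ii)] for $i\ge1$, there is $y_{i+1}$ with $|y_{i+1}-x_{i+1}|\le\delta$ and
\[
|x_{i+1}-x_i-\theta\,\Phi(x_i,v(j_i),\mu)|\le\delta\theta\;,\qquad j_{i+1}=N(j_i,y_{i+1})\;;
\]
\item[(iii)] for $i\ge1$, $|\zeta(t)|\le\max\{|v(j_i)|,|v(j_{i+1})|\}+\delta$ on $[t_i,t_{i+1}]$.
\end{enumerate}
If the sequence is infinite, then $t_i\to\infty$.
\end{proposition}

\begin{proof}
We use Lemma \ref{l.reset} with $K^+$ in place of $K$. The constants in $O(\cdot)$ depend only on $d$ and on the plant data over the corresponding set $D$. Let $\gamma>0$ be small in terms of these constants and of $\delta$, and put $\theta^\ast=\gamma$.

{\em The memory.} Given $\theta$ and the automaton, let $X$ be a finite $\gamma\theta$-dense subset of $K^+$, let $L\ge\gamma^{-2}$ be an odd integer, and set
\[
Q=J\times X\times(\Z/L\Z)^d\;.
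\]
Only now choose $u_0\ge1/\gamma$ and $\Delta\le\min\{\gamma\theta,\gamma/|Q|\}$ satisfying (\ref{u0}), and put
\[
\kappa=\Delta/u_0\;,\qquad \nu=\gamma\kappa\;.
\]
Each interval $[v(j)-\gamma,v(j)+\gamma]$ contains at least $|Q|$ levels. We can therefore give the elements $(j,\bar x,z)\in Q$ distinct codes $\sigma(j,\bar x,z)\in\Sigma$ with $|\sigma(j,\bar x,z)-v(j)|\le\gamma$.

{\em The table.} Given $(j,\bar x,z)\in Q$ and $y\in\R^d$, let $z^+=\lfloor y/\nu\rfloor$ mod $L$, componentwise. Let $w$ be $\gamma$ times the representative of $z^+-z$ with entries in $(-L/2,L/2)$. If
\be\label{test}
|w|>\sqrt\gamma\qquad\mbox{and}\qquad |y-\bar x|<\theta|w|\;,
\ee
set $\Gamma(\sigma(j,\bar x,z),y)=\sigma(j,\bar x,z^+)$. Otherwise we speak of a {\em tick}, and set
\[
\Gamma(\sigma(j,\bar x,z),y)=\sigma(N(j,y),\bar x^+,z^+)\;,
\]
where $\bar x^+$ is a point of $X$ nearest to $y$. Levels which are not codes are sent to a fixed code. Lemma \ref{l.reset} provides $h$ and $k^\ast$.

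{\em One cycle.} Within time $4\Delta$ the solution lands on a code, about which we know nothing. Call {\em cycle} the motion from one landing to the next. Consider a cycle which starts on $\sigma(j,\bar x,z)$ at a point $x\in K^+$ and ends at $x^+$. While $m=0$, the variable $\zeta$ stays within $O(\gamma)$ of $v(j)$ and increases by $\Delta(1+O(\gamma))$, and
\[
\frac{dx}{d\zeta}=\frac{\Phi}{u_0+q/b}=\frac{\Phi+O(\gamma)}{u_0}\;.
\]
During the pulse $x$ moves by $O(\nu)$. Hence
\be\label{cycle}
x^+-x=\kappa\left[\Phi(x,v(j),\mu)+O(\gamma)\right]\;.
\ee
In every cycle but the first, $z=\lfloor y^-/\nu\rfloor$ mod $L$ for a reading $y^-$ within $\nu$ of $x$, and the new reading $y$ is within $\nu$ of $x^+$. By (\ref{cycle}), $\lfloor y/\nu\rfloor-\lfloor y^-/\nu\rfloor=\Phi/\gamma+O(1)$. The entries of this vector are smaller than $L/2$ in absolute value, so
\be\label{speed}
w=\Phi(x,v(j),\mu)+O(\gamma)\;.
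\ee

{\em One period.} Let $t_1,t_2,\ldots$ be the ends of the cycles in which a tick occurs, and let $j_i$ be the first component of the memory at $t_i$. Suppose $x_i\in K$. The components $j,\bar x$ are the same in all the cycles from $t_i$ to the next tick. Put $\phi=\Phi(x_i,v(j),\mu)$.

By (\ref{speed}), as long as (\ref{test}) holds the readings lie within $O(\theta)$ of $\bar x$, with the possible exception of the very first cycle. A single cycle, and the motion before the first landing, displace $x$ by $O(\gamma\theta)$. Hence $|x(t)-x_i|=O(\theta)=O(\gamma)$ up to the next tick. In particular $x$ stays in $K^+$, and (\ref{cycle}), (\ref{speed}) hold with $\phi$ in place of $\Phi$.

If $|\phi|\le\sqrt\gamma/2$, a tick occurs as soon as (\ref{speed}) applies. Otherwise each cycle advances $x$ by at least $\kappa\sqrt\gamma/4$ in the direction of $\phi$, so a tick occurs within $O(\theta/(\kappa\sqrt\gamma))$ cycles. This proves (i). Property (iii) follows from the choice of the codes and the monotonicity of the pulses.

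Let now $i\ge1$, so that $|\bar x-x_i|=O(\gamma\theta)$, and let $n$ be the number of cycles between $t_i$ and $t_{i+1}$. Either $n=1$, or (\ref{test}) held one cycle before $t_{i+1}$. Therefore
\[
x_{i+1}-x_i=n\kappa\,(\phi+O(\gamma))\;,\qquad |x_{i+1}-x_i|\le\theta\,(|\phi|+O(\gamma))\;.
\]
If $|\phi|\le2\sqrt\gamma$, both $x_{i+1}-x_i$ and $\theta\phi$ are $O(\theta\sqrt\gamma)$. If $|\phi|>2\sqrt\gamma$, the tick is caused by the failure of the second inequality in (\ref{test}). Then $|x_{i+1}-x_i|=\theta(|\phi|+O(\gamma))$, whence $n\kappa=\theta(1+O(\sqrt\gamma))$. In both cases
\[
x_{i+1}-x_i=\theta\phi+O(\theta\sqrt\gamma)\;,
\]
which gives (ii). Finally, each cycle lasts at least $\Delta/(2\bar c)$, where $\bar c=\max_D(q+bu_0)$. Hence $t_i\to\infty$.
\end{proof}

\begin{remark}
Nothing is said about $j_1$, which depends on the digits of $\zeta(0)$. The automaton to which Proposition \ref{p.back} is applied must work from each of its states.
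\end{remark}

\section{From adaptive strategies to finite programs}\label{s.prog}

This section concerns the reduced system (\ref{red}). We first grant the controller exact measurements, a clock and unlimited memory.

\begin{definition}
A {\em strategy} is a rule which, given the arc $x(\cdot)$ observed so far and its own past moves, either stops or makes a {\em move}, that is, applies a constant $v$ for a time $\tau>0$ of its choice. Let $r>0$, $0<c\le\infty$ and $A\subset\cP$. The strategy is {\em $(r,c)$-winning from $x_0$ on $A$} if, for each $\mu\in A$, the resulting solution from $x_0$ exists, $|x|<c$ and $|v|<c$ along it, and the rule stops after finitely many moves at a point with $|x|<r$.
\end{definition}

We say that {\em the parameter enters analytically} if there is an open set $U\supset\cP$ such that, for each $(x,\zeta)$, the functions $F(x,\zeta,\cdot)$ and $b(x,\zeta,\cdot)$ extend to real analytic functions on $U$. It {\em enters polynomially} if the extensions are polynomials, with degrees bounded independently of $(x,\zeta)$. No such condition is put on $q$.

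\begin{lemma}\label{l.strat}
Let each plant be asymptotically controllable.
\begin{enumerate}
\item[(a)] If the parameter enters analytically, then for all $x_0$ and $r>0$ there is an $(r,\infty)$-winning strategy from $x_0$ on $\cP$.
\item[(b)] If it enters polynomially and the plants have a common overshoot bound $\beta$, then for each $c>0$ there is $r>0$ such that an $(r,c)$-winning strategy on $\cP$ exists from every $x_0\in B_{2r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\hat\mu\in\cP$ {\em consistent} if
\be\label{cons}
F(x(s),v(s),\hat\mu)-x'(s)\,b(x(s),v(s),\hat\mu)=0
\ee
at all times $s$ interior to the past moves. The true parameter is always consistent. The strategy picks a consistent $\hat\mu$ and follows a plan for $(x,\hat\mu,r)$, where $x$ is the current state. The plan is cut into moves so short that, from each predicted starting point, the solutions of all the plants exist during the move and travel less than $r$. If all the observed arcs are the predicted ones, the strategy stops at the end of the plan. After the first move on which they differ, it makes a {\em revision}: it picks a new consistent parameter and a new plan.

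Let $\hat\mu_1,\hat\mu_2,\ldots$ be the successive choices. At the $l$-th revision $\hat\mu_l$ is no longer consistent, by uniqueness of solutions. Hence a component of the left-hand side of (\ref{cons}), at some past time, is an analytic function $f_l$ on $U$ with
\be\label{tri}
f_l(\hat\mu_l)\ne0\;,\qquad f_l(\hat\mu_i)=0\ \mbox{ for } i>l\;.
\ee

(a) Cover $\cP$ by finitely many closed cubes contained in $U$. If there were infinitely many revisions, infinitely many $\hat\mu_l$ would lie in one cube. By a theorem of Frisch \cite{frisch}, the ring of germs of real analytic functions along a closed cube is Noetherian. But (\ref{tri}) shows that, for infinitely many $l$, $f_l$ is not in the ideal of this ring generated by $f_1,\ldots,f_{l-1}$. This is a contradiction.

(b) Taking the monomials as new parameters, we may assume that the $f_l$ are affine functions on $\R^p$. They vanish at the true parameter, and they are linearly independent by (\ref{tri}). So there are at most $p$ revisions. A plan started at $x$ keeps state and input below $\beta_r(|x|):=\beta(|x|)+2r$ until it ends or is revised. From $B_{2r}$, they therefore stay below the $(p+1)$-th iterate of $\beta_r$ evaluated at $2r$. This number tends to zero with $r$.
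\end{proof}

We now remove the need for exact measurements and unlimited memory. A {\em program} is a finite rooted tree. Each inner node carries a value $v$, a duration $\tau\ge0$, and a map from $\R^d$ to the set of its children. A {\em $\delta$-execution} from $(x,\mu)\in\R^d\times\cP$ starts at the root. At an inner node, the state follows an absolutely continuous arc with $|x'-\Phi(x,v,\mu)|\le\delta$ for a time in $[\tau,\tau+\delta]$. Then a reading within $\delta$ of the state selects a child. The execution ends at a leaf.

A program {\em $(r,c)$-solves} a compact set $E\subset\R^d\times\cP$ if all its values satisfy $|v|<c$ and there are a {\em margin} $\delta>0$ and a finite {\em bound} $c'<c$ with the following property. Every $\delta$-execution, complete or not, which starts within distance $\delta$ of $E$ satisfies $|x|\le c'$, and the complete ones end with $|x|<r$.

\begin{lemma}\label{l.prog}
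Let $K$ be a ball and $A\subset\cP$ be compact. If from each $x_0\in K$ there is an $(r,c)$-winning strategy on $A$, then some program whose root is an inner node $(r,c)$-solves $K\times A$.
\end{lemma}

\begin{proof}
Call a compact set {\em solvable} if some program $(r,c)$-solves it. Let $E$ be compact, $|v|<c$ and $\tau\ge0$. Suppose that, for each $e=(x,\mu)\in E$, the solution $\xi_e$ of (\ref{red}) with input $v$ exists on $[0,\tau]$ and satisfies $|\xi_e|<c$. The uncertainty left after observing $\xi_e$ is the compact set
\[
E_e=\{(\xi_{\tilde e}(\tau),\tilde\mu):\ \tilde e=(\tilde x,\tilde\mu)\in E,\ \xi_{\tilde e}=\xi_e\}\;.
\]
We claim that {\em if every $E_e$ is solvable, so is $E$}.

Let $\delta_e$ be the margin of a program for $E_e$, and let $\|\cdot\|$ be the uniform norm on $[0,\tau]$. There is $\lambda_e>0$ such that, for $\tilde e\in E$,
\be\label{usc}
\|\xi_{\tilde e}-\xi_e\|\le3\lambda_e\quad\Longrightarrow\quad {\rm dist}\big((\xi_{\tilde e}(\tau),\tilde\mu),E_e\big)<\delta_e/2\;.
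\ee
Otherwise a limit point of a sequence of counterexamples would have the arc $\xi_e$ and yet end outside $E_e$. Cover the compact set $\{\xi_e:e\in E\}$ by finitely many balls with centers $\xi_{e_i}$ and radii $\lambda_{e_i}$, and let $\lambda$ be the least radius.

The new program applies $v$ for a total time $\tau$. It reads the state at finitely many equally spaced times, including $0$ and $\tau$, and records the readings rounded to a finite grid. It then chooses an $i$ such that the polygon through the recorded points is within $2\lambda_{e_i}$ of $\xi_{e_i}$ (any $i$, if there is none), and continues with the program for $E_{e_i}$. This is a finite tree.

Take the readings frequent, the grid fine, and then $\delta\le\min_i\delta_{e_i}$ small. By continuous dependence, in any $\delta$-execution starting within $\delta$ of a point $\tilde e\in E$, the polygon is within $\lambda$ of $\xi_{\tilde e}$. Also, at the last reading the pair formed by state and parameter is within $\min_i\delta_{e_i}/2$ of $(\xi_{\tilde e}(\tau),\tilde\mu)$, and until then $|x|$ stays below a constant less than $c$. Hence a suitable $i$ exists, and the chosen one satisfies $\|\xi_{\tilde e}-\xi_{e_i}\|\le3\lambda_{e_i}$. By (\ref{usc}), the program for $E_{e_i}$ starts within its margin. The claim is proven.

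Suppose now that $\{x_0\}\times A$ is not solvable for some $x_0\in K$, and follow a winning strategy from $x_0$. It cannot stop at once, for then the program consisting of a single leaf would do. So it makes a move. By the claim there is a nonempty compact $A_1\subset A$, whose elements all produce the same arc, ending at some $x_1$, such that $\{x_1\}\times A_1$ is not solvable. The next decision of the strategy is the same for all $\mu\in A_1$, and the argument can be repeated. We obtain nonempty compact sets $A_1\supset A_2\supset\ldots$. For a parameter in their intersection the strategy never stops, a contradiction.

Thus each $\{x_0\}\times A$ is solvable. The claim with $\tau=0$, $v=0$ gives the program for $K\times A$.
\end{proof}

\section{Stabilization by ternary control}\label{s.main}

The next statement needs only continuity in $\mu$. It says that, once the reduced system can be steered by some adaptive strategy, however complex, three states are enough for (\ref{plant}).

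\begin{proposition}\label{p.univ}
Let each plant be asymptotically controllable, and suppose that for all $x_0$ and $r>0$ there is an $(r,\infty)$-winning strategy from $x_0$ on $\cP$. Then (\ref{plant}) is semi-globally practically stabilizable by ternary control. If the conclusion of Lemma \ref{l.strat}(b) also holds, the settling time is uniform.
\end{proposition}

\begin{proof}
We may assume $\varepsilon<1\le R$.

{\em The programs.} For each $\mu$, choose $r_\mu$ with $\beta_\mu(2r_\mu)+r_\mu<\varepsilon/4$. Plans are winning strategies on $\{\mu\}$, so Lemma \ref{l.prog} gives a program which $(r_\mu,\varepsilon/4)$-solves $B_{2r_\mu}\times\{\mu\}$. Because of its margin, it does the same for a neighborhood of $\mu$ in $\cP$. By compactness we obtain compact sets $\cP_1,\ldots,\cP_M$ covering $\cP$, radii $r_l<\varepsilon/8$, and {\em holding programs} $H_l$ which $(r_l,\varepsilon/4)$-solve $B_{2r_l}\times\cP_l$. Under the additional hypothesis, Lemma \ref{l.prog} allows us to take $M=1$.

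Let $r=\min_l r_l$. Again by Lemma \ref{l.prog}, there is a program $\Pi_1$ which $(r,\infty)$-solves $B_{R+3}\times\cP$, with bound $R_1\ge R+3$. There is also a program $\Pi_2$ which $(r,\infty)$-solves $B_{R_1+3}\times\cP$, with bound $R_2\ge R_1+3$. The role of $\Pi_2$ is to recover from a wrong initial content of the memory.

Let $\delta_0$ be the least margin of these programs. Put $K=B_{R_2}$, let $S\ge R$ bound all the values of the programs, and let $\Lambda$ be a Lipschitz constant in $x$ for $\Phi$ on $K^+\times[-S,S]\times\cP$. Choose $\delta\le r/2$ with $(1+\Lambda)\delta\le\delta_0$. Then choose $\theta\le\min\{\theta^\ast,\delta_0\}$, with $\theta^\ast$ as in Proposition \ref{p.back}.

{\em The automaton.} A state consists of an index $l\in\{1,\ldots,M\}$, an inner node of one of $\Pi_1,\Pi_2,H_l$, and a counter. The output is the value of the node. A node of duration $\tau$ is held for $\lfloor\tau/\theta\rfloor+1$ periods, and the last reading selects the child. At each reading $y$, the following rules take precedence.
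\begin{itemize}
\item In $\Pi_2$: if $|y|\le R+2$, or the program ends, start $\Pi_1$.
\item In $\Pi_1$: if the program ends with $|y|\le3r/2$, start $H_l$. If it ends otherwise, or if $|y|>R_1+1$, start $\Pi_2$.
\item In $H_l$: if the program ends with $|y|\le3r_l/2$, start $H_l$ again. If it ends otherwise, or if $|y|>\varepsilon/2$, increase $l$ by one modulo $M$ and start $\Pi_1$.
\end{itemize}
Apply Proposition \ref{p.back} to this automaton, and consider a solution with $|x(0)|,|\zeta(0)|\le R$. By (i) and (ii), the polygon with vertices $x_i$ at the times $i\theta$, $i\ge1$, satisfies $|x'-\Phi(x,v(j_i),\mu)|\le(1+\Lambda)\delta$ on its $i$-th edge. Hence each program started by one of the rules undergoes a $\delta_0$-execution. Only the fragment in progress at $t_1$ comes with no guarantee.

{\em Each program is started in the ball for which it was designed.} We argue by induction on time. Note that $|x_2|\le R+2\delta$ and $|y_2|\le R+2$.

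A holding program $H_l$ is started at a point with $|x|\le3r_l/2+\delta\le2r_l$.

Whenever $j_i$ belongs to $\Pi_1$, we have $|x_{i+1}|\le R_1+1+2\delta$. Indeed, either $i=1$, or $\Pi_1$ was started at $x_i\in B_{R+3}$, or $|y_i|\le R_1+1$. So $\Pi_2$ is started in $B_{R_1+3}$.

An initial fragment of $\Pi_2$ is left at $t_2$. Once started, $\Pi_2$ stays in $K$, and it produces a reading with $|y|\le R+2$ at its end at the latest. So $\Pi_2$ is always left in $B_{R+3}$. A holding program is left either at $t_2$, or one period after a reading with $|y|\le\varepsilon/2$. Thus $\Pi_1$ is always started in $B_{R+3}$.

These bounds also show that all the $x_i$ belong to $K$. Therefore the solution is defined for all $t\ge0$, with $|x|\le R_2+1$ and $|\zeta|\le S+2$.

{\em Convergence.} Once started, $\Pi_1$ stays in $B_{R_1}$ and ends with $|y|\le r+\delta\le3r/2$, so it is followed by $H_l$. If $\mu\in\cP_l$, then $H_l$, once started, keeps $|y|<\varepsilon/2$ and ends with $|y|\le3r_l/2$, so it is repeated forever. Hence $l$ changes at most once at the end of the initial fragment, and at most $M-1$ times afterwards. It follows that $\Pi_2$ is started at most once, and $\Pi_1$ at most $M+1$ times.

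Programs last a bounded number of periods. So, for all $i$ with a bounded number of exceptions, both $j_i$ and $j_{i+1}$ belong to a holding program. For such $i$ we have $|y_{i+1}|\le\varepsilon/2$, and (i)--(iii) give
\[
|x(t)|\le\varepsilon/2+3\delta\le\varepsilon\;,\qquad|\zeta(t)|\le\varepsilon/4+\delta\le\varepsilon\qquad\mbox{on }[t_i,t_{i+1}]\;.
\]
Each exceptional period lasts at most $T_1$, and the first statement follows. If $M=1$, then $H_1$ is started at the latest after the initial fragment, $\Pi_2$ and $\Pi_1$, and it is repeated forever. So the settling time is uniform.
\end{proof}

Lemma \ref{l.strat} and Proposition \ref{p.univ} together give the main result.

\begin{theorem}\label{t.main}
Consider the family (\ref{plant}), with $\cP$ compact, $b>0$ and $F$ satisfying (\ref{nondeg}). If the parameter enters analytically and each plant is asymptotically controllable, then the family is semi-globally practically stabilizable by the ternary controller (\ref{relay}). If moreover the parameter enters polynomially and the plants have a common overshoot bound, the settling time is uniform.
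\end{theorem}

\begin{remark}
The bandwidth, in the sense of \cite{depersis}, is finite. A cycle contains two switchings and lasts at least $\Delta/(2\bar c)$. Thus the average number of switchings per unit of time is at most $4\bar c/\Delta$, for all $k\ge k^\ast$. Also, since $h$ is smooth and compactly supported, the tolerance in (\ref{rules}) covers errors on the measured state of size up to $1/(8\max|\nabla h|)$.
\end{remark}

Analyticity was used only to produce a strategy. Some hypothesis of this kind is needed, for reasons unrelated to the size of the controller.

\begin{proposition}\label{p.counter}
There is a family (\ref{plant}) satisfying (\ref{nondeg}), with data $C^\infty$ in $(x,\zeta,\mu)$, whose plants are asymptotically controllable with a common overshoot bound, and there is an initial state from which no deterministic causal state feedback brings all the plants into $\Omega_1$.
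\end{proposition}

\begin{proof}
Let $x=(z,w)\in\R\times\R^2$, $\cP=[0,1]^2$, and
\[
\dot z=-z+2z\,\alpha(z)\left[1-\chi(z^2|w-\mu|^2)\right]\;,\qquad \dot w=g(\zeta)\;,\qquad\dot\zeta=u\;.
\]
Here $g(\zeta)=e^{-1/\zeta^2}(\cos\zeta^{-1},\sin\zeta^{-1})$ and $g(0)=0$. The smooth functions $\alpha,\chi$ take values in $[0,1]$, with $\alpha=0$ on $(-\infty,1]$, $\alpha=1$ on $[2,\infty)$, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. Condition (\ref{nondeg}) holds because $g(\zeta)\ne0$ for $\zeta\ne0$.

If $z\le1$, then $z$ decays, and $w$ can be moved straight to the origin by an arbitrarily small constant value of $\zeta$, followed by $\zeta=0$. If $z>1$, first move $w$ straight to $\mu$ with a value $\zeta\in[\frac1{4\pi},\frac1{2\pi}]$. This takes a time bounded by a multiple of $|w(0)|+2$, during which $|\dot z|\le|z|$. Then keep $\zeta=0$, so that $\dot z=-z$, until $z\le1$. Thus the plants are asymptotically controllable with a common overshoot bound.

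Take any causal feedback and the initial state $z=10$, $w=0$, $\zeta=0$. Apply the feedback to the system in which the first equation is replaced by $\dot z=z$. The result is $z(t)=10e^t$ and a curve $w(t)$ with speed at most $1$. The $\rho$-neighborhood of a plane curve of length at most $1$ has area at most $2\rho+\pi\rho^2$. Hence the set of $\mu$ such that $|w(t)-\mu|<e^{-t}/10$ for some $t$ has area at most
\[
\sum_{l\ge0}\left(\frac{2e^{-l}}{10}+\frac{\pi e^{-2l}}{100}\right)<1\;.
\]
For $\mu\in\cP$ outside this set, the same motion is a closed-loop solution of the true plant, and $z\ge10$ along it.
\end{proof}

\section{Applications}\label{s.appl}

We list three classes in which the hypotheses of Theorem \ref{t.main} take a simple form.

\subsection{Systems which are not minimum phase}

The systems of \cite{depersis} have $F=F_0(x,\mu)+G(x,\mu)\zeta$. For them, (\ref{nondeg}) fails only where $F_0$ and $G$ both vanish, and asymptotic controllability excludes this at $x\ne0$. Hence, when $G(0,\mu)\ne0$ for all $\mu$ and the parameter enters analytically, asymptotic controllability of each plant can take the place of the common Lyapunov function for $F_0$.

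For the normal form
\be\label{nf}
\begin{array}{rcl}
\dot z&=&f(z,\xi_1,\mu)\\
\dot\xi_i&=&\xi_{i+1}\;,\quad 1\le i\le n-1\\
\dot\xi_n&=&q(z,\xi,\mu)+b(z,\xi,\mu)u
\end{array}
\ee
with relative degree $n\ge2$, condition (\ref{nondeg}) is automatic, because $\zeta=\xi_n$ is a component of $F$.

\begin{corollary}
Let $n\ge2$, $b>0$, and let $\mu\in\cP$ enter (\ref{nf}) analytically. If each plant is asymptotically controllable, the family is semi-globally practically stabilizable by ternary control, whether or not the zero dynamics are stable.
\end{corollary}

\subsection{Simultaneous stabilization}

Finitely many plants $(F_i,q_i,b_i)$, $1\le i\le p$, form a linearly parametrized family: take $F=\sum_i\mu_iF_i$, and similarly for $q$ and $b$, with $\cP$ the standard basis of $\R^p$. The maximum of their overshoot bounds is a common one.

\begin{corollary}
Any finite collection of asymptotically controllable plants of the form (\ref{plant}), with $b>0$ and satisfying (\ref{nondeg}), is semi-globally practically stabilizable by one ternary controller, with uniform settling time.
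\end{corollary}

The plants may coincide on a large region and call for different actions there. The index of the current candidate is then carried across that region by the digits of $\zeta$.

\subsection{Linear systems}

Consider $\dot x=Ax+B\zeta$, $\dot\zeta=u$, where $\mu=(A,B)$ ranges over any compact set of stabilizable pairs with $B\ne0$. A gain which stabilizes one pair stabilizes the nearby ones with the same exponential estimate. By compactness there is a common overshoot bound, and Theorem \ref{t.main} applies with uniform settling time.

An example is $\dot x=x\pm\zeta$, $\dot\zeta=u$. A proper linear time-invariant controller $a(s)u=-n_1(s)x-n_2(s)\zeta$, with $a$ monic, gives the monic characteristic polynomials $(s-1)(sa+n_2)\pm n_1$. They cannot both be positive at $s=1$. Thus no such controller, of any order, stabilizes the two plants, while three states suffice for their semi-global practical stabilization.

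\section{Conclusion}

For the class (\ref{plant}), under (\ref{nondeg}) and with an analytic parametrization, asymptotic controllability of the individual plants is enough for semi-global practical stabilization by one ternary controller. The memory and the clock which adaptation calls for can be supplied by the actuated state. For this class, then, a lower bound on the complexity of adaptation which grows with the uncertainty cannot rest on the number of controller states and control values alone. It must also involve quantities such as the resolution of the sensor or the size of the gain. We leave open the quantitative form of this trade-off, and the question of whether two states suffice.

\end{document}
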